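\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand\re[1]{(\ref{#1})}
\newcommand{\dv}{\mathop{\mathrm{div}}\nolimits}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\pf}{\noindent{\em Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Non-signalling information measures --\\
Fisher without Boltzmann-Gibbs-Shannon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hamilton-Jacobi equation of a two particle ensemble is supplemented
by a potential that depends smoothly, but otherwise arbitrarily, on the
probability density. No locality, symmetry or variational principle is
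assumed. We determine all such potentials for which external fields
acting on one particle cannot change the position statistics of the
other, to any order in time. They are the sums of a constant multiple of
the gradient of the Fisher information and of mean field terms, in which
each particle feels only its own marginal. Consequently, up to external
potentials and constants, the multiples of the Fisher information are the
only non-signalling weakly nonlocal information measures of any order.
The Boltzmann-Gibbs-Shannon term is excluded, and a positive Fisher
coefficient gives the linear Schr\"odinger equation with the same Planck
constant for both particles. The results hold for smooth positive
densities, each particle moving on a closed connected Riemannian manifold
of dimension at least two, for example in a periodic box.
\end{abstract}

\maketitle

\section{Introduction}

In 1927 Madelung showed that the Schr\"odinger equation describes a
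classical ensemble driven by one extra potential, which is built from the
probability density $f$ \cite{Mad}. This potential is proportional to the
gradient of the Fisher information
\be
I(f)=\int\frac{|\nabla f|^2}{f},\qquad
I'(f)=-4\frac{\Delta\sqrt f}{\sqrt f}.
\label{fisher}\ee
The observation became the basis of the information theoretical approach
to quantum mechanics \cite{Fri,Reg}. That approach has to explain why
this particular measure of information appears.

V\'an showed that additivity and isotropy leave two terms among the
measures that depend on $f$ and its first derivative \cite{Van}. Up to
the overall sign, his measure is
\be
F(f)=\kappa_1 I(f)+\kappa\int f\ln f.
\label{van}\ee
He found further additive terms when second derivatives are allowed, and
he left anisotropic measures open. He also pointed out that the absence
of the second term of \re{van} from quantum mechanics needs an
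explanation. Additivity cannot give one, since that term leads to the
logarithmic wave equation of Bialynicki-Birula and Mycielski, in which
independent systems remain independent \cite{BM}.

Several further principles single out the Fisher term. Hall and Reginatto
use an exact uncertainty relation \cite{HR}, and V\'an and F\"ul\"op use
mass scale invariance \cite{VF}. Parwani combines homogeneity,
separability and symmetry with a restriction on the number of derivatives
\cite{Par}. Dunkley requires that the equations can be made linear by a
pointwise change of variables \cite{Dun}. All of these arguments start
from a differential expression of low order.

Additivity concerns independent systems. In this paper we ask instead
that {\em correlated} systems which do not interact should not influence
one another. This requirement has its own history in nonlinear quantum
mechanics. Gisin's derivation of linearity from it presupposes the
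Hilbert space and the quantum theory of measurement \cite{Gis,SBG}.
Polchinski, and later Czachor, observed that nonlinearities built from
reduced density matrices transmit no signals \cite{Pol,Cza}. Polchinski's
argument for the converse takes all self-adjoint operators of a subsystem
to be observable. L\"ucke and Nattermann objected that such assumptions
are not justified in a nonlinear theory. Following an unpublished
calculation of Werner, they proposed to use only position probabilities,
and to test whether the time derivatives of one marginal depend on the
potential acting on the other particle \cite{LN}. With this test L\"ucke
found signals in the non-linearizable Doebner-Goldin equations and, by
computer algebra in the sixth derivative, in the logarithmic equation
\cite{Lu1,Lu2}. Signalling has also been found in hybrid
quantum-classical ensembles \cite{HRS}.

To our knowledge the test has been applied only to particular equations
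and finite parameter families. Here we allow both external potentials to
be switched in time, and solve the problem for every potential that
depends smoothly on the density alone. The potential may contain
derivatives of any order or integrals, and it need not come from a
variational principle. No wave function is assumed. The densities are
smooth and positive, and each particle moves on a closed connected
manifold of dimension at least two. The result is that only the Fisher
term and mean field terms of Polchinski's type survive.

The next section gives the requirements and the theorem. Sections
\ref{s1}--\ref{s3} prove its necessity part, using observables of first,
second and third order in the momentum. Section \ref{s4} draws the
consequences for information measures and for Planck's constant.

\section{Non-signalling ensembles: the requirements}\label{s0}

Let $X$ and $Y$ be compact connected Riemannian manifolds without
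boundary, with
$$
\dim X\ge2,\qquad \dim Y\ge 2,
$$
and let $M=X\times Y$, with points $z=(x,y)$. The masses are absorbed in
the metrics. For two particles in periodic boxes this means
$|\nabla S|^2=|\partial_xS|^2/m_1+|\partial_yS|^2/m_2$. We write $\cP$
for the set of smooth positive probability densities on $M$, and
$f_1(x)$, $f_2(y)$ for the marginals of $f$. A {\em state} is a pair
$(f,S)\in\cP\times C^\infty(M)$. In the external potentials $a(x)$ and
$b(y)$ it evolves according to
\be
\partial_tf+\dv(f\nabla S)=0,\qquad
\partial_tS+\tfrac12|\nabla S|^2+a+b+Q(f)=0.
\label{evol}\ee
An information measure $F$ enters through its gradient, $Q=F'$, but we do
not suppose that $Q$ has this form.

A vector field on the state space is given by its components
$(\delta f,\delta S)$, and acts on functions of the state by
differentiation. For a function $h(z,p)$ on $T^*M$ that is polynomial in
$p$, and for a map $q:\cP\to C^\infty(M)$, put
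\begin{gather*}
\av h=\int f\,h(z,\nabla S),\\
D_h=\big(-\dv(f\,\partial_ph(z,\nabla S)),\,-h(z,\nabla S)\big),\qquad
K_q=(0,-q(f)).
\end{gather*}
Then \re{evol} is the equation of the vector field $E+K_a+K_b$, where
$$
E=D_H+K_Q,\qquad H=\tfrac12|p|^2 .
$$
The letters $a$ and $b$ always denote smooth functions on $X$ and on $Y$,
respectively. There are two requirements.

\begin{enumerate}
\item {\em Smoothness}. The map $Q:\cP\to C^\infty(M)$ is smooth. Here
and below this means that all iterated directional derivatives exist and
are jointly continuous in the $C^\infty$ topology. The chain rule and the
symmetry of second derivatives hold in this calculus \cite{Ham}.

\item {\em No signalling from $Y$ to $X$}. For all $r$ and all
$a,a_1,\dots,a_r$, the function of the state
\be
(E+K_{a_1}+K_{b_1})\cdots(E+K_{a_r}+K_{b_r})\av a
\label{word}\ee
does not depend on $b_1,\dots,b_r$.
\end{enumerate}

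Suppose that the potentials $(a_1,b_1),\dots,(a_r,b_r)$ are applied one
after the other for times $t_1,\dots,t_r$. Then \re{word} is the
coefficient of $t_1\cdots t_r$ in the formal Taylor series of the final
value of $\int f_1a$. Let $\cA_0$ be the smallest linear space of
functions that contains every $\av a$ and is invariant under $E$ and
every $K_a$. This is the observation space of control theory \cite{HK}.
By induction on $r$, the second requirement is equivalent to
\be
K_bA=0\qquad\text{for all }A\in\cA_0\text{ and all }b.
\label{ns}\ee

We use Taylor coefficients, as in \cite{LN}, because \re{evol} has no
existence theory for general $Q$. If \re{evol} is solvable for a short
time from every state and for all $a,b$, then \re{ns} is necessary for
the absence of actual signals. Indeed, suppose that $A$ has the same
final value in any two experiments that differ only in the $b_j$. Append
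one more time interval and differentiate by its length at zero. This
shows that $K_bA=0$, and that $(E+K_a)A$ has the same property as $A$.
Starting from $A=\av a$ we obtain \re{ns}.

\begin{theorem}\label{main}
Let $X$ and $Y$ be as above. A smooth map $Q:\cP\to C^\infty(M)$ allows
no signalling from $Y$ to $X$ if and only if
\be
Q(f)(x,y)=\kappa_1I'(f)(x,y)+\varphi(f_1)(x)+\psi(f)(y),
\label{result}\ee
where $\kappa_1$ is a real constant, and $\varphi$ and $\psi$ are smooth
maps with values in $C^\infty(X)$ and $C^\infty(Y)$, respectively.
\end{theorem}

The sufficiency of \re{result} is the reduced density matrix argument of
\cite{Pol,Cza}. We give it now for every real $\kappa_1$, because it is
used in the proof of necessity. For $\kappa_1\ne0$ choose a real or
imaginary $\epsilon$ with $\epsilon^2=-8\kappa_1$, and put
$\Psi_\pm=\sqrt f\,e^{\pm S/\epsilon}$. Along $E+K_a+K_b$ we have
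\be
\epsilon\,\partial_t\Psi_\pm=
\mp\big(\tfrac12\epsilon^2\Delta+a+b+\varphi+\psi\big)\Psi_\pm .
\label{schr}\ee
Hence $\Gamma(x,x')=\int_Y\Psi_+(x,y)\Psi_-(x',y)\,dy$ satisfies
$$
\epsilon\,\partial_t\Gamma=-\tfrac12\epsilon^2(\Delta_x-\Delta_{x'})\Gamma
-\big[(a+\varphi)(x)-(a+\varphi)(x')\big]\Gamma,
\qquad f_1(x)=\Gamma(x,x).
$$
For $\kappa_1=0$ let $\Gamma$ be the sequence of the tensor fields
$\Gamma_n=\int_Yf\,(\nabla_xS)^{\otimes n}dy$, $n\ge0$. Then
$$
\partial_t\Gamma_n=-\dv\Gamma_{n+1}
-n\,{\rm Sym}\big(\nabla(a+\varphi)\otimes\Gamma_{n-1}\big),
\qquad f_1=\Gamma_0 .
$$
In both cases $(E+K_a)\Gamma$ is a smooth function of $\Gamma$, and
$K_b\Gamma=0$. By the chain rule every element of $\cA_0$ is a smooth
function of $\Gamma$, and \re{ns} follows.

In the next three sections we assume \re{ns} and derive \re{result}.

\section{Non-signalling ensembles: first order}\label{s1}

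Let $\cG$ be the Lie algebra of the smooth vector fields that map $\cA_0$
into itself. Let $\cB$ be the ideal of those that annihilate $\cA_0$.
Thus $E,K_a\in\cG$ and $K_b\in\cB$. Finally, let $\cA\supset\cA_0$ be the
space of all smooth functions annihilated by $\cB$. One can regard $\cB$
as the operations that are invisible from $X$, and $\cA$ as the
observables of $X$. Three facts follow from the definitions.
\begin{itemize}
\item $\cG$ maps $\cA$ into itself, because $\cB$ is an ideal.
\item Every smooth function of $f_1$ belongs to $\cA$, because the fields
in $\cB$ annihilate all $\av a$ and so do not move $f_1$.
\item If $q$ is smooth and $q(f)$ is a function of $y$ alone for each
$f$, then $K_q\in\cB$, because at each state $K_q$ coincides with some
$K_b$.
\end{itemize}

With the Poisson bracket
$\{k,h\}=\partial_zk\cdot\partial_ph-\partial_pk\cdot\partial_zh$, direct
differentiation gives the familiar rules of classical ensembles
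\be
D_h\av k=\av{\{k,h\}},\qquad [D_h,D_k]=D_{\{k,h\}}.
\label{rules}\ee
Note that $K_a=D_a$ and $K_b=D_b$. Any two fields of type $K_q$ commute,
since their components depend only on $f$, which they do not move.

In what follows $v$ is a vector field on $X$, and
$\alpha=\alpha^{ij}(x)p_ip_j$ is a quadratic form on $T^*X$, identified
with a symmetric tensor field. The letters $w$ and $\beta$ denote the
same objects on $Y$. We put $\alpha_v=\{v\cdot p,H\}$, so that
$\alpha_{\nabla a}$ is the Hessian of $a$.

\begin{lemma}\label{gen}
Every $v\cdot p$ is a finite linear combination of functions
$\nabla a\cdot p$ and $\{\nabla a\cdot p,\nabla\tilde a\cdot p\}$. Every
$\alpha$ is a finite linear combination of forms
$\{\alpha_{\nabla a},\nabla\tilde a\cdot p\}$. The same holds on $Y$.
\end{lemma}

\pf The first bracket corresponds to the vector field
$\nabla_{\nabla\tilde a}\nabla a-\nabla_{\nabla a}\nabla\tilde a$. The
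sum of the same two terms is the gradient of
$\nabla a\cdot\nabla\tilde a$. So the first linear span contains
$(\nabla_{\nabla\tilde a}\nabla a)\cdot p$.

Take $a=\chi e^{t\xi}$ and $\tilde a=e^{-t\xi}$ with
$\chi,\xi\in C^\infty(X)$. Then
$(\nabla_{\nabla\tilde a}\nabla a)\cdot p$ and
$\{\alpha_{\nabla a},\nabla\tilde a\cdot p\}$ are polynomials in $t$,
with leading terms
$$
-t^3\chi|\nabla\xi|^2\,\nabla\xi\cdot p
\qquad\text{and}\qquad
-3t^4\chi|\nabla\xi|^2(\nabla\xi\cdot p)^2 .
$$
The coefficients of a polynomial with values in a linear space belong to
that space. Let $\chi$ be supported in a chart, and let $\xi$ equal $x^i$
or $x^i+x^j$ near its support. The leading coefficients then span all
linear and all quadratic forms supported in the chart. A partition of
unity completes the proof. \epf

\begin{lemma}\label{ops}
\begin{enumerate}
\item[(a)] $D_{v\cdot p}\in\cG$, $\av{v\cdot p}\in\cA$ and
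$D_{w\cdot p}\in\cB$ for all $v$ and $w$.
\item[(b)] For every $\alpha$ there is a smooth $G:\cP\to\mathbb R$ with
$\av\alpha+G\in\cA$.
\item[(c)] For every $\beta$ there is a smooth $q:\cP\to C^\infty(M)$
with $D_\beta+K_q\in\cB$.
\end{enumerate}
\end{lemma}

\pf By \re{rules} we have $[E,K_a]=D_{\nabla a\cdot p}$,
$[E,K_b]=D_{\nabla b\cdot p}$ and $E\av a=\av{\nabla a\cdot p}$. Now (a)
follows from \re{rules} and Lemma \ref{gen}.

The forms $\alpha$ with property (b) constitute a linear space. It
contains every $\alpha_v$, because
$E\av{v\cdot p}=\av{\alpha_v}-\int f\,v\cdot\nabla Q$. Applying
$D_{v\cdot p}$ shows that it is invariant under
$\alpha\mapsto\{\alpha,v\cdot p\}$. By Lemma \ref{gen} it contains all
forms.

For (c) observe that $[K_q,D_{w\cdot p}]=K_{\tilde q}$, where
$\tilde q=dq[\dv(fw)]-w\cdot\nabla q$ again depends only on $f$. So
$[E,D_{w\cdot p}]\in\cB$ gives (c) for $\beta=\{w\cdot p,H\}$. Taking one
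more commutator with a field $D_{w\cdot p}$ and using Lemma \ref{gen}, we
obtain all $\beta$. \epf

\section{Non-signalling ensembles: second order}\label{s2}

We now determine the unknown $G$ and $q$ of Lemma \ref{ops}. For a
quadratic form $\gamma$ on $T^*M$ let
$$
J_\gamma(f)=\int f\,\gamma(\nabla\ln f,\nabla\ln f),\qquad
J'_\gamma=-\gamma(\nabla\ln f,\nabla\ln f)-2\dv(\gamma\nabla\ln f).
$$
In particular $I=J_{2H}$.

\begin{lemma}\label{key}
An element of $\cA$ that does not depend on $S$ is a function of $f_1$.
There is exactly one real constant $\kappa_1$ such that
$$
A_\alpha:=\av\alpha+2\kappa_1J_\alpha\in\cA
\qquad\text{for all }\alpha.
$$
With this constant
$$
B_\beta:=D_\beta+K_{2\kappa_1J'_\beta}\in\cB
\qquad\text{for all }\beta .
$$
\end{lemma}

We first collect some formulas. In a product chart the indices $i,j$
refer to $X$ and $k,l$ to $Y$. Let $e^u$ be the probability density with
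respect to the Lebesgue measure of the chart. The mixed derivative
$$
N_{jk}=\partial_j\partial_ku=\partial_j\partial_k\ln f
$$
is a globally defined tensor. Introduce the operator
\be
L_\alpha g=\frac1f\dv_x(f\alpha\nabla_xg)
=\alpha^{ij}(\partial_i\partial_jg+\partial_iu\,\partial_jg)
+(\partial_i\alpha^{ij})\partial_jg,
\label{L}\ee
and define $L_\beta$ in the same way on $Y$. At a point where $\alpha$
vanishes, $L_\alpha g=\dv\alpha\cdot\nabla_xg$, and the vector
$\dv\alpha$ can be prescribed there arbitrarily. Differentiation gives
\be
\partial_kJ'_\alpha=-2L_\alpha(\partial_k\ln f),
\label{J1}\ee
and therefore
\be
L_\beta J'_\alpha
=-2e^{-u}\partial_i\partial_k\big(e^u\alpha^{ij}\beta^{kl}N_{jl}\big)
=L_\alpha J'_\beta .
\label{J2}\ee
Since $D_{v\cdot p}\ln f=-v\cdot\nabla\ln f-\dv v$, we also have
\be
D_{v\cdot p}J_\gamma=J_{\{\gamma,v\cdot p\}}
-2\int\gamma(\nabla f,\nabla\dv v).
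\label{J3}\ee
For $\gamma=\alpha$ and for $\gamma=2H$ the last term is a function of
$f_1$.

A {\em fibre} is the convex set of all $f\in\cP$ with a given marginal
$f_1$. Its elements are
\be
f=\frac{f_1e^\theta}{\int_Ye^\theta dy},\quad\theta\in C^\infty(M),
\qquad\text{and then}\quad N_{jk}=\partial_j\partial_k\theta .
\label{fibre}\ee
Its tangent directions are the functions $h$ with $\int_Yh\,dy=0$. These
are exactly the functions $h=-\dv_yV$ with $V$ a vector field on $M$
tangent to $Y$, since one can take $V=-\nabla_y\Delta_y^{-1}h$. The
derivative of a smooth $G:\cP\to\mathbb R$ is a distribution $G'(f)$,
defined up to a constant, and
\be
dG[-\dv_yV]=\int V\cdot\nabla_yG'.
\label{dG}\ee
Thus $G$ is constant on a fibre if and only if $\nabla_yG'=0$ there.

Let $\alpha_*$ be the Hessian of a function that equals $(x^1)^3$ near
the origin of a normal chart of $X$. Over the origin \re{J1} gives
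$\partial_kJ'_{\alpha_*}=-12N_{1k}$. By \re{fibre},
\be
J_{\alpha_*}\ \text{is not constant on any fibre.}
\label{nonconst}\ee

\noindent{\em Proof of Lemma \ref{key}.}

{\em Step 1: one tensor governs all the $G$.} Let $\av\alpha+G\in\cA$ and
$D_\beta+K_q\in\cB$, where $G$ and $q$ depend only on $f$. Since
$\{\alpha,\beta\}=0$,
$$
0=(D_\beta+K_q)(\av\alpha+G)
=2\int f\beta(\nabla_yS,\nabla_yG')-2\int f\alpha(\nabla_xS,\nabla_xq).
$$
As $S$ is arbitrary, we have in the sense of distributions
\be
L_\beta G'=L_\alpha q .
\label{star}\ee
For a function $\chi(y)$ one has
$L_{\chi\beta}-\chi L_\beta=\beta(\nabla\chi,\nabla_y\,\cdot\,)$. Near a
given point of $Y$ take $\beta=p_k^2$ and $\chi=y^k$. Choose $q$ for
$\beta$ and $\hat q$ for $\chi\beta$ by Lemma \ref{ops}(c), and put
$g_k=\hat q-\chi q$. Then \re{star} gives
\be
\partial_kG'=L_\alpha g_k .
\label{Gk}\ee
The functions $g_k$ are smooth in $(f,z)$, and they are the same for all
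pairs $(\alpha,G)$. In particular $\nabla_yG'$ is smooth, and it vanishes
outside ${\rm supp}\,\alpha\times Y$. The case $\alpha=0$ proves the
first statement of the lemma.

Put $c_{jk}=\partial_jg_k$. Then
\be
\partial_kG'=(\dv\alpha)^jc_{jk}\qquad\text{wherever }\alpha=0 .
\label{c}\ee
Together with Lemma \ref{ops}(b), this shows that $c$ does not depend on
the choices made. It is a global tensor field, smooth in $(f,z)$.

{\em Step 2: $c$ is proportional to $N$.} By \re{L} and \re{Gk}, the
symmetry of $\partial_k\partial_lG'$ reads
$$
L_\alpha(\partial_lg_k-\partial_kg_l)
+\alpha^{ij}(N_{il}c_{jk}-N_{ik}c_{jl})=0 .
$$
Take first forms $\alpha$ that vanish at the point considered. We find
$\partial_j(\partial_lg_k-\partial_kg_l)=0$ everywhere, so the first term
vanishes for every $\alpha$. Hence
\be
\partial_ic_{jk}=\partial_jc_{ik},\qquad
\partial_lc_{jk}=\partial_kc_{jl},\qquad
N(e)\wedge c(e)=0\quad(e\in T_xX),
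\label{curl}\ee
where $N(e)_k=e^jN_{jk}$ and $c(e)_k=e^jc_{jk}$.

Suppose that $N$ has rank at least two at a point. Whenever $N(e)\ne0$ we
have $c(e)=\lambda_eN(e)$. If $N(e)$ and $N(\tilde e)$ are independent,
linearity gives $\lambda_e=\lambda_{e+\tilde e}=\lambda_{\tilde e}$. If
they are nonzero and dependent, we compare both with a third vector. So
$c=\lambda N$ at that point. The tensor $N$ also satisfies the first two
equations of \re{curl}. Therefore, on the open set where the rank is at
least two,
$$
\partial_i\lambda\,N_{jk}=\partial_j\lambda\,N_{ik},\qquad
\partial_l\lambda\,N_{jk}=\partial_k\lambda\,N_{jl}.
$$
If $\nabla\lambda$ were nonzero, these equations would force the rank to
be at most one. So $\nabla\lambda=0$.

Let $\Omega\subset\cP\times M$ be the open set where $N\ne0$. Because
both dimensions are at least two, the pairs $(f,z)$ of rank at least two
are dense in $\Omega$. The function $\lambda=c\cdot N/|N|^2$ is smooth on
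$\Omega$. By continuity, $c=\lambda N$ and $\nabla_z\lambda=0$ on all of
$\Omega$.

{\em Step 3: $\lambda$ depends only on $f_1$.} Let $h$ be tangent to the
fibres, and suppose first that $h=0$ on $O\times Y$, where $O$ is a
neighbourhood of $x$. Then $\nabla_y\Delta_y^{-1}h$ also vanishes there.
If $\alpha$ is supported in $O$, \re{dG} and Step 1 give $dG[h]=0$ at
every $f$. Hence $G(f+th)=G(f)$, and so $G'(f+th)=G'(f)$, whenever both
densities are positive. By \re{c}, the values of $c$ on $\{x\}\times Y$
do not change in the direction $h$. Neither do those of $N$. Thus the
derivative of $\lambda(\cdot,z)$ in the direction $h$ is zero at every
$(f,z)\in\Omega$ with $z=(x,y)$.

Now let $h$ be any direction tangent to the fibres, and let
$(f,z)\in\Omega$. Choose $\tilde z=(\tilde x,y)$ close to $z$, with
$\tilde x\ne x$. By Step 2 the functions $\lambda(\cdot,z)$ and
$\lambda(\cdot,\tilde z)$ coincide near $f$. Write
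$h=\chi h+(1-\chi)h$, where $\chi\in C^\infty(X)$ is $0$ near $x$ and $1$
near $\tilde x$. Both parts are tangent to the fibres. The previous
paragraph applies to the first part at $z$, and to the second at
$\tilde z$. So the derivative of $\lambda(\cdot,z)$ in the direction $h$
vanishes.

For fixed $z$, the map $\theta\mapsto N(z)$ of \re{fibre} is a linear
surjection onto a space of dimension at least four. The complement of its
kernel is connected by polygonal paths. Hence $\lambda$ depends only on
$(f_1,z)$, and it is defined for every such pair. It is locally constant
in $z$, and $M$ is connected. We obtain
$$
c=-2\mu(f_1)N
$$
with a smooth real function $\mu$. By continuity in $\theta$ this holds
also where $N=0$. Comparing \re{Gk} with \re{J1} we get
$\nabla_yG'=\mu\nabla_yJ'_\alpha$. Therefore $G-\mu J_\alpha$ is a
function of $f_1$, and
\be
\av\alpha+\mu(f_1)J_\alpha\in\cA\qquad\text{for all }\alpha .
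\label{mu}\ee

{\em Step 4: $\mu$ is constant.} Apply $D_{v\cdot p}$ to \re{mu}, use
\re{J3}, and subtract \re{mu} for the form $\{\alpha,v\cdot p\}$. It
follows that $(D_{v\cdot p}\mu)J_\alpha$ belongs to $\cA$, so it is a
function of $f_1$. The factor $D_{v\cdot p}\mu$ is itself a function of
$f_1$. By \re{nonconst} it must vanish. Every function of mean zero on
$X$ has the form $-\dv(f_1v)$, hence $\mu$ is a constant, which we call
$2\kappa_1$. Its uniqueness follows from \re{nonconst} and the first
statement of the lemma.

Finally, put $G=2\kappa_1J_\alpha$ in \re{star} and use \re{J2}. We get
$L_\alpha(q-2\kappa_1J'_\beta)=0$ for all $\alpha$. So
$q-2\kappa_1J'_\beta$ is a function of $y$ alone for each $f$, and
$K_{q-2\kappa_1J'_\beta}\in\cB$. Subtracting this field from
$D_\beta+K_q$ gives $B_\beta\in\cB$. \epf

\section{Non-signalling ensembles: third order}\label{s3}

With the constant of Lemma \ref{key} put
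$$
W=Q-\kappa_1I',\qquad E_0=D_H+K_{\kappa_1I'},\qquad E=E_0+K_W .
$$
We compare the given theory with the pure Fisher theory $E_0$. From
\re{J3} with $\gamma=2H$,
\be
E_0\av{v\cdot p}=\av{\alpha_v}-\kappa_1D_{v\cdot p}I
=A_{\alpha_v}+\text{a function of }f_1 .
\label{E0}\ee
We saw in Section \ref{s0} that the pure Fisher theory does not signal,
so Lemma \ref{key} applies to it as well. By \re{E0} with
$\alpha_v=\alpha_*$ and by \re{nonconst}, its constant is the same
$\kappa_1$. The two theories therefore have the same $A_\alpha$ and the
same $B_\beta$. In each of them the evolution preserves the space of
observables. Hence $B_\beta EA_\alpha=0$ and $B_\beta E_0A_\alpha=0$.
Taking the difference,
$$
B_\beta Z_\alpha=0,\qquad
Z_\alpha:=-\tfrac12K_WA_\alpha=\int f\,\alpha(\nabla_xS,\nabla_xW).
$$
The part $D_\beta Z_\alpha$ of this expression is quadratic in $S$, and
the remaining part does not depend on $S$. So $D_\beta Z_\alpha=0$.

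Let $U=\alpha\nabla_xS$ and $V=\beta\nabla_yS$. The components of
$\frac12D_\beta$ are $\delta f=-\dv_y(fV)$ and
$\delta S=-\frac12\beta(\nabla_yS,\nabla_yS)$. Varying in turn the
explicit factor $f$, the function $S$ and the potential $W$, we get
$$
\tfrac12D_\beta Z_\alpha=\int f\Big(V^k\partial_k(U^j\partial_jW)
-\alpha^{ij}V^k\,\partial_i\partial_kS\,\partial_jW
-U\cdot\nabla_x\,dW[\dv_y(fV)]\Big).
$$
Since $\partial_kU^j=\alpha^{ij}\partial_i\partial_kS$, the terms with
the first derivative $\partial_jW$ cancel. Fix $f$. For arbitrary smooth
vector fields $U$ and $V$ on $M$, tangent to $X$ and to $Y$ respectively,
define the continuous bilinear form
\be
\Lambda(U,V)=\int f\Big(U^jV^k\partial_j\partial_kW
-U\cdot\nabla_x\,dW[\dv_y(fV)]\Big).
\label{Lam}\ee
We have shown that
\be
\Lambda(\alpha\nabla_xS,\beta\nabla_yS)=0\qquad
\text{for all }\alpha,\ \beta,\ S.
\label{obst}\ee

This forces $\Lambda=0$. To see it, fix $v$ and $w$ with compact supports
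in charts of $X$ and $Y$. Let $\xi(x)$ have no critical point on the
support of $v$, and let $\eta(y)$ have none on the support of $w$. With
$n=\nabla\xi$, the smooth symmetric tensor
$$
\alpha=\frac{v\otimes n+n\otimes v}{|n|^2}
-\frac{(v\cdot n)\,n\otimes n}{|n|^4}
$$
satisfies $\alpha\nabla\xi=v$. In the same way there is a $\beta$ with
$\beta\nabla\eta=w$. For $S=\xi\eta$, equation \re{obst} becomes
$$
\Lambda(\eta v,\xi w)=0 .
$$
The left side is bilinear in $(\xi,\eta)$, and the admitted $\xi$ and
$\eta$ form nonempty open subsets of $C^\infty(X)$ and $C^\infty(Y)$. So
the equation holds for all $\xi$ and $\eta$. Finite sums of fields
$\eta v$ are dense among the fields tangent to $X$, and finite sums of
fields $\xi w$ are dense among those tangent to $Y$. Thus $\Lambda=0$.

Now take $V^k=e^{-u}\partial_l\omega^{kl}$, where $\omega^{kl}$ is
antisymmetric and has compact support in a product chart. Then
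$\dv_y(fV)=0$, so the unknown derivative $dW$ drops out of \re{Lam}. As
$U$ is arbitrary, $V^k\partial_j\partial_kW=0$. Since $\dim Y\ge2$, the
value of such a $V$ at a given point is arbitrary. Therefore
$\partial_j\partial_kW=0$, and by connectedness
$$
W(f)(x,y)=\varphi(f)(x)+\psi(f)(y).
$$
We normalize by $\varphi(f)(x_0)=0$ at a fixed point $x_0$. Then
$\varphi$ and $\psi$ are smooth maps.

It remains to show that $\varphi$ depends only on $f_1$. The function
$E\av{v\cdot p}$ belongs to $\cA$, and by \re{E0} so does
$E_0\av{v\cdot p}$. Their difference is
$-\int_Xf_1\,v\cdot\nabla\varphi(f)$, which does not contain $S$. By
Lemma \ref{key} it is a function of $f_1$, for every $v$. So $f_1$
determines $\nabla\varphi(f)$, and hence $\varphi(f)$. This completes the
proof of Theorem \ref{main}. \epf

\section{Planck's constant and the missing logarithmic term}\label{s4}

Theorem \ref{main} leaves $\psi$ free, because signals were forbidden in
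one direction only. Let us now forbid them in all directions, for any
number of particles.

\begin{corollary}\label{many}
Let $M=X_1\times\dots\times X_n$ with $n\ge2$, where each factor is
closed, connected and of dimension at least two. Let $Q$ be smooth. There
is no signalling to any $X_i$ from the product of the other factors if
and only if
$$
Q(f)=\kappa_1I'(f)+\sum_{i=1}^n\varphi_i(f_i)(x_i)+C(f).
$$
Here $\kappa_1$ is a single real constant, the $\varphi_i$ are smooth
maps of the marginals $f_i$, and $C(f)$ is constant on $M$.
\end{corollary}

\pf Theorem \ref{main} gives sufficiency. Conversely, it gives constants
$\kappa^{(i)}$ with
$\nabla_{x_i}(Q-\kappa^{(i)}I')=\nabla\varphi_i(f_i)$. For $i\ne j$ it
follows that $(\kappa^{(i)}-\kappa^{(j)})\nabla_{x_i}\nabla_{x_j}I'=0$.
At the uniform density $f$ we have $dI'[h]=-2\Delta h/f$. Taking for $h$
a product of nonconstant Laplace eigenfunctions on $X_i$ and $X_j$ shows
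that $\nabla_{x_i}\nabla_{x_j}I'$ does not vanish identically. So the
constants are equal, and $Q-\kappa_1I'-\sum\varphi_i$ has zero gradient
on $M$. \epf

In particular, two particles cannot have different Planck constants.
Split $I=I_X+I_Y$ according to the derivatives in $x$ and in $y$, and
suppose that $Q=\kappa_XI'_X+\kappa_YI'_Y$ has the form \re{result}. The
same linearization gives
$(\kappa_X-\kappa_1)\nu+(\kappa_Y-\kappa_1)\nu'=0$ for all positive
eigenvalues $\nu$ of $-\Delta_x$ and $\nu'$ of $-\Delta_y$. Hence
$\kappa_X=\kappa_Y$. The hybrid ensembles of \cite{HRS} are the case in
which one of the two constants is zero.

We return to two particles and to information measures. By an
{\em information measure} we mean any $F:\cP\to\mathbb R$ with
$dF[h]=\int F'(f)h$ for a smooth map $F':\cP\to C^\infty(M)$. It is
{\em weakly nonlocal} if $F=\int f\,s(z,f,\nabla f,\dots,\nabla^mf)$ for
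a smooth function $s$ and some finite $m$.

\begin{corollary}\label{info}
For an information measure $F$ and $Q=F'$ the following are equivalent.
\begin{enumerate}
\item[(i)] With no potential on $X$ and a static potential $b$ on $Y$,
the initial time derivatives $(E+K_b)^r\av a$ do not depend on $b$, for
all $r$, all $a$ and all states.
\item[(ii)] There is no signalling in either direction.
\item[(iii)] $F(f)=\kappa_1I(f)+F_1(f_1)+F_2(f_2)$, with a constant
$\kappa_1$ and information measures $F_1$, $F_2$ on the factors.
\end{enumerate}
If $F$ is weakly nonlocal, these hold if and only if
\be
F(f)=\kappa_1I(f)+\int f\,\big(a_0(x)+b_0(y)\big)+{\rm const}
\label{local}\ee
with fixed smooth functions $a_0$ and $b_0$.
\end{corollary}

\pf Theorem \ref{main} shows that (iii) implies (ii), and (ii) contains
(i).

Assume (i). By induction $K_bE^r\av a=0$ for all $r$. Consider the
functions of the state that are unchanged by adding constants to $S$, and
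whose gradients $A_f$, $A_S$ are smooth maps into $C^\infty(M)$. By the
symmetry of second derivatives they form a Lie algebra under the
canonical bracket $\int(A_f\tilde A_S-A_S\tilde A_f)$. The fields $E$,
$K_a$ and $K_b$ act on it as brackets with $\av H+F$, $\av a$ and
$\av b$, hence as derivations. The subalgebra generated by all
$E^r\av a$ is therefore invariant under $E$ and $K_a$, and is annihilated
by $K_b$. It contains $\cA_0$, so \re{ns} holds.

By Theorem \ref{main} the gradient of $F-\kappa_1I$ is
$\varphi(f_1)(x)+\psi(f)(y)$. So $F-\kappa_1I$ is constant on each convex
set of densities with given marginals $f_1$ and $f_2$, and equals its
value at the product $f_1f_2$. The derivative of this value by $f_1$ is
$\varphi(f_1)$, which does not depend on $f_2$. This gives (iii).

Let $F$ be weakly nonlocal. Then
$\nabla F_1'(f_1)(x)=\nabla_x(F'-\kappa_1I')(f)(x,y)$ depends only on the
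values of $f$ near $(x,y)$. Perturb $f$ in the direction $h\chi$. Here
$h$ is any function of mean zero on $X$, and $\chi$ is a function on $Y$
with integral one that vanishes near $y$. This moves $f_1$ in the
direction $h$, and leaves $f$ unchanged near $(x,y)$. Hence
$\nabla F_1'$ does not depend on $f_1$, and $F_1$ is affine. The same
holds for $F_2$, and \re{local} follows. Conversely, \re{local} has the
form (iii). \epf

Thus additivity for independent distributions, which is evident in (iii),
is a consequence of the absence of signals. In the weakly nonlocal case
the isotropy of the derivative term in the mass metric, and the absence
of higher derivatives, are consequences too. The measure \re{local} is
bounded from below exactly when $\kappa_1\ge0$. For $\kappa_1=0$ the
equations \re{evol} describe a classical ensemble. For
$\kappa_1=\hbar^2/8>0$, equation \re{schr} with $\epsilon=i\hbar$ is the
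linear Schr\"odinger equation for $\sqrt f\,e^{iS/\hbar}$.

The proof also shows where the two terms of \re{van} differ. For that
measure $W=\kappa\ln f$ up to a constant, and two integrations by parts
turn \re{Lam} into
$\Lambda(U,V)=\kappa\int f\,\partial_kU^j\,\partial_jV^k$. If $\alpha$
and $\beta$ are the metrics, the left side of \re{obst} is
$$
\kappa\int f\,|\nabla_x\nabla_yS|^2 .
$$
This vanishes for independent systems, where $S=S_1(x)+S_2(y)$, which is
why additivity does not detect it. For $\kappa\ne0$ it is nonzero for
every other $S$.

\section{Conclusions}

For ensembles of the form \re{evol}, the absence of signals determines
the density dependent potential up to one constant and up to mean field
terms. If the potential comes from a weakly nonlocal information measure
of any order, the mean field terms reduce to external potentials and only
the Fisher information remains. This answers, for these dynamics, the
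question raised in \cite{Van} about the missing Boltzmann-Gibbs-Shannon
term. It also excludes the anisotropic and the higher order alternatives.

The requirement does not fix the value or the sign of $\kappa_1$, and it
cannot exclude mean field terms without a further assumption such as weak
nonlocality. We have used positive densities and single valued $S$, so
nothing is claimed about nodes or about the quantization of circulation
\cite{Wal}. One dimensional and noncompact configuration spaces are not
covered by the proof. Neither are potentials that depend on $S$, such as
the general Doebner-Goldin nonlinearity tested in \cite{LN,Lu1}.

\end{document}
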